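# Adaptive identification under gross errors with the optimal dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the recursive estimation of a linear model whose output is corrupted by errors of arbitrary size at unknown times. Bako (2016) proved that a weighted least squares identifier converges into a ball, under a dwell-time condition that involves the identifier's own trajectory. We show that no fixed dwell time makes that identifier globally stable, and we repair this by changing its weight and forgetting factor. Suppose that the normalized regressors are persistently exciting over windows of length $T$, that the gross errors are at least $2T+1$ samples apart, and that there is no other noise. Then the modified identifier converges exponentially to the true parameter from every initial state, without knowing $T$ or the excitation level. For two or more parameters, no estimator can guarantee this with dwell time $2T$. Under bounded dense noise and parameter drift, a suitably chosen covariance floor gives a limiting error proportional to their bound.

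*Key words:* robust estimation, gross errors, recursive least squares, persistence of excitation, dwell time.

## 1 Introduction

We study measurements of the form

$$y(t)=x(t)^\top\theta^o+f(t),\qquad t=1,2,\dots,\tag{1}$$

with output $y(t)\in\mathbb R$, regressor $x(t)\in\mathbb R^n$ and unknown parameter $\theta^o$. The regressor may contain past inputs and outputs. As in [2], zero regressors are discarded and (1) is divided by the Euclidean norm of $x(t)$, so that $\|x(t)\|=1$ throughout. The times $t_1<t_2<\cdots$ at which $f(t)\ne0$ are called error times, and all other times are called clean. The dwell time is $\tau_{\min}=\inf_i(t_{i+1}-t_i)$.

An estimate of $\theta^o$ is to be updated after each sample, in the following circumstances.

- The error times are unknown.
- The error values are arbitrary, and may be chosen with full knowledge of the identifier.
- No probabilistic model is available for the regressors or the errors.

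For this problem Bako [2] analyzed a weighted recursive least squares (RLS) algorithm that originates in [4]. His main result [2, Thm. 6] states that, for persistently exciting regressors, the estimation error enters a ball of positive radius provided that

$$\mu\lambda^{\tau_{\min}}<\frac{\lambda}{1+1/(\lambda\gamma\varepsilon_0)} .\tag{2}$$

Here $\lambda$ and $\varepsilon_0$ are design parameters, while $\mu$ and $\gamma$ are computed from the covariance matrices produced during the run. Condition (2) therefore depends on the initial error and on $f$, and cannot be checked in advance.

Other online results rest on randomness. Stochastic subgradient methods have been analyzed for Gaussian regressors with oblivious errors [11], for isotropic regressors with random error times [8], and for Gaussian inputs with random attack times [9]. The filter in [5] uses weights similar to those of [2], and its guarantee bounds the influence of an outlier on the posterior. Deterministic recovery results are available for batch data, both for $\ell_1$ regression [3] and for subspace recovery [7,10,15]. The latter include results for Tyler's estimator [14], from which our weight is borrowed. We know of no RLS identifier proved to converge globally under only persistence of excitation and a fixed dwell time.

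The main result of this note is such a guarantee, for a modified identifier that still costs $O(n^2)$ operations per sample. With excitation window $T$, condition (2) is replaced by

$$\tau_{\min}\ge 2T+1,$$

and the ball is replaced by the point $\theta^o$. This dwell time is optimal among all estimators when $n\ge2$. The result follows from an explicit error bound that needs no dwell time at all, and which also covers bursts of errors of asymptotic density below $1/(2T)$. A second theorem treats bounded dense noise and drift. Some modification of the algorithm is unavoidable: already for $n=1$, the identifier of [2] can be made to diverge at any dwell time if its initial error is large enough.

Section 2 defines the identifier and Section 3 proves its convergence. Section 4 establishes optimality and examines the original weights.

## 2 A self-normalized recursive least squares solution

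### 2.1 Recursive identifier

Given an estimate $\theta(t-1)$ and a matrix $P(t-1)\succ0$, put

$$e(t)=y(t)-x(t)^\top\theta(t-1),\qquad p(t)=x(t)^\top P(t-1)x(t).$$

The identifier of [2] has constants $\lambda\in(0,1)$ and $\varepsilon_0>0$, and reads

$$P(t)^{-1}=\lambda P(t-1)^{-1}+\frac{x(t)x(t)^\top}{e(t)^2+\varepsilon_0},\qquad
\theta(t)=\theta(t-1)+\frac{P(t)x(t)e(t)}{e(t)^2+\varepsilon_0}.\tag{3}$$

Its weakness is that a corrupted sample lying close to the current prediction receives a weight near $1/\varepsilon_0$, however wrong that prediction is. We therefore fix any gain $h>0$ and use the weight

$$w(t)^2=\frac{h}{e(t)^2+p(t)} .$$

The new estimate minimizes

$$w(t)^2\big(y(t)-x(t)^\top\theta\big)^2+(\theta-\theta(t-1))^\top P(t-1)^{-1}(\theta-\theta(t-1)),$$

and the forgetting factor $\lambda(t)$ is the reciprocal of one plus the minimum value. With an optional floor $\varepsilon_0\ge0$, the algorithm is

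$$q(t)=\frac{hP(t-1)x(t)}{e(t)^2+(1+h)p(t)},\qquad
\lambda(t)=\frac{e(t)^2+(1+h)p(t)}{(1+h)\big(e(t)^2+p(t)\big)},\tag{4}$$

$$\theta(t)=\theta(t-1)+q(t)e(t),\tag{5}$$

$$P(t)=\frac1{\lambda(t)}\big(I-q(t)x(t)^\top\big)P(t-1)+\varepsilon_0I .\tag{6}$$

The initial values $\theta(0)$ and $P(0)\succ0$ are arbitrary.

The ingredients have precedents. For $\varepsilon_0=0$, (4)–(6) is a one-sample form of Tyler's iteration [14] for the vectors $(x(t),y(t))$. The underlying rank-one update is a space dilation in the sense of Shor [13]. Residual-dependent forgetting goes back to [6], and Student's $t$ filters rescale the covariance in a similar way [12].

## 3 Convergence analysis

Let $\tilde\theta(t)=\theta(t)-\theta^o$. We show that each gross error increases a certain matrix by a factor of at most $1+h$, and that each clean basis of regressors gains this factor back in the long run.

**Definition 1.** The sequence $\{x(t)\}$ is persistently exciting (PE) with window $T$ and level $\alpha_1>0$ if

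$$\sum_{k=t+1}^{t+T}x(k)x(k)^\top\succeq\alpha_1I\qquad\text{for all }t\ge0 .$$

If this holds only from some time onward, as allowed in [2], that time can be taken as the origin.

**Definition 2.** Fix $\alpha\in(0,1]$. A *frame* is a set $F$ of $n$ clean times with $\sum_{k\in F}x(k)x(k)^\top\succeq\alpha I$. Frames $F_1,F_2,\dots$ are *successive* if $\max F_j<\min F_{j+1}$ for each $j$. Let $K(s,t)$ be the largest number of successive frames in $(s,t]$, and let $N(s,t)$ be the number of error times in $(s,t]$.

Frames serve only in the analysis. The identifier does not have to find them.

**Lemma 3.** *If $\{x(t)\}$ is PE and $\alpha=\alpha_1/(nT)$, then*

$$K(s,t)\ge\lfloor (t-s)/T\rfloor-N(s,t).$$

**PROOF.** In a clean window of length $T$, choose regressors $x_1,\dots,x_n$ whose determinant has the largest absolute value (the barycentric spanner of [1]). By Cramer's rule, every regressor in the window is a combination of them with coefficients in $[-1,1]$. Hence $(v^\top x(k))^2\le n\sum_i(v^\top x_i)^2$ for all $v$. Summing over the window gives $\alpha_1\|v\|^2\le nT\sum_i(v^\top x_i)^2$, so the window contains a frame. Finally, $(s,t]$ contains $\lfloor(t-s)/T\rfloor$ disjoint windows, and at most $N(s,t)$ of them contain an error time. □

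In place of the usual scalar Lyapunov function we use the matrix

$$Z(\tilde\theta,P)=\big(1+\tilde\theta^\top P^{-1}\tilde\theta\big)\big(P+\tilde\theta\tilde\theta^\top\big).\tag{7}$$

Write $Z(t)=Z(\tilde\theta(t),P(t))$, and note that $\|\tilde\theta(t)\|^2\le\operatorname{tr}Z(t)$. For $v\in\mathbb R^n$ and $c\in\mathbb R$ let

$$S(v,c)=(v+c\tilde\theta)^\top P^{-1}(v+c\tilde\theta)+c^2 .$$

Minimizing over $c$ and applying the Sherman–Morrison formula gives

$$v^\top Z^{-1}v=\frac{\min_cS(v,c)}{S(0,1)} .\tag{8}$$

Next put $\kappa=h/(1+h)$ and, for a unit vector $x$ and $Z\succ0$, define

$$G_x(Z)=\Big(Z^{-1}+\frac{h\,xx^\top}{x^\top Zx}\Big)^{-1}=Z-\kappa\frac{Zxx^\top Z}{x^\top Zx}.$$

Equivalently,

$$v^\top G_x(Z)v=(1-\kappa)\,v^\top Zv+\kappa\min_c\,(v-cx)^\top Z(v-cx).$$

This formula shows that $G_x$ preserves the order $\preceq$, that $G_x(aZ)=aG_x(Z)$ for $a>0$, and that

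$$\frac{Z}{1+h}\preceq G_x(Z)\preceq Z,\qquad G_x(Z+M)\succeq G_x(Z)+\frac{M}{1+h}\quad(M\succeq0).\tag{9}$$

**Lemma 4.** *Let one step of (4)–(6) with $\varepsilon_0=0$ and sample $(x,y)$ take $(\theta,P)$ to $(\theta^+,P^+)$. For any $\vartheta\in\mathbb R^n$, let $Z=Z(\theta-\vartheta,P)$ and $Z^+=Z(\theta^+-\vartheta,P^+)$. Then $Z^+\preceq(1+h)Z$. If $y=x^\top\vartheta$, then $Z^+=G_x(Z)$.*

**PROOF.** Put $\tilde\theta=\theta-\vartheta$ and $R=P^{-1}+w^2xx^\top$. From (4) and (6),

$$(P^+)^{-1}=\lambda R,\qquad Rq=w^2x,\qquad \lambda^{-1}=1+w^2e^2(1-x^\top q).$$

Let $S$ and $S^+$ be the quadratic forms before and after the step, and let $u=v+c\tilde\theta$. Then

$$\lambda^{-1}S^+(v,c)=(u+ceq)^\top R(u+ceq)+\lambda^{-1}c^2=S(v,c)+w^2(x^\top u+ce)^2 .\tag{10}$$

By the Cauchy–Schwarz inequality, $(x^\top u+ce)^2\le(p+e^2)S(v,c)$. Thus $S\le\lambda^{-1}S^+\le(1+h)S$. The factor $\lambda^{-1}$ cancels in the ratio (8), so $(Z^+)^{-1}\succeq Z^{-1}/(1+h)$.

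If $y=x^\top\vartheta$, then $e=-x^\top\tilde\theta$, and the last term of (10) equals $w^2(x^\top v)^2$. This term does not depend on $c$ and vanishes at $v=0$. By (8),

$$(Z^+)^{-1}=Z^{-1}+\frac{h\,xx^\top}{S(0,1)\,(p+e^2)} .$$

By (7), the denominator equals $x^\top Zx$. □

A frame divides $\det Z$ by exactly $(1+h)^n$, but it might do so without contracting every direction. The next lemma shows that this imbalance costs only a polynomial factor. Define

$$C=\frac{n^2(1+h)^{3(n-1)}}{\alpha},\qquad \psi(K)=3\,[\,C(K+1)\,]^{(n-1)/2}.$$

**Lemma 5.** *Let $H$ be the composition, in time order, of the maps $G_{x(k)}$ over $K$ successive frames. Then, for all $Z\succ0$,*

$$\operatorname{tr}H(Z)\le\psi(K)(1+h)^{-K}\operatorname{tr}Z .$$

**PROOF.** Let $\sigma_k(Z)$ be the $k$th elementary symmetric polynomial of the eigenvalues $z_1\ge\dots\ge z_n$ of $Z$, with $\sigma_0=1$ and $\sigma_{n+1}=0$. Each $\sigma_k$ is monotone for $\preceq$.

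*1) One sample.* Take orthonormal coordinates in which $Z$ is diagonal. Let $\xi_j$ be the coordinates of $x$, and write $z_J=\prod_{j\in J}z_j$. The principal minor of $G_x(Z)$ on an index set $J$ is

$$z_J\Big(1-\kappa\frac{\sum_{j\in J}z_j\xi_j^2}{x^\top Zx}\Big)=z_J\Big(1-\kappa+\kappa\frac{\sum_{j\notin J}z_j\xi_j^2}{x^\top Zx}\Big).$$

Summing over $|J|=k$ and using $\|x\|=1$ gives

$$\sigma_k(G_x(Z))\le(1-\kappa)\sigma_k(Z)+\kappa\frac{\sigma_{k+1}(Z)}{x^\top Zx}.\tag{11}$$

*2) One frame.* Let its regressors be $x_1,\dots,x_n$. Put $Z_0=Z$ and $Z_i=G_{x_i}(Z_{i-1})$, and abbreviate $\sigma_k=\sigma_k(Z)$. Fix $1\le k\le n$, and let $\Pi$ be the orthogonal projector onto the span of eigenvectors for $z_1,\dots,z_k$.

At least $k$ indices $i$ satisfy $\|\Pi x_i\|^2\ge\alpha/n$. Otherwise some unit vector $v$ in the range of $\Pi$ is orthogonal to all such $x_i$, and $\sum_i(v^\top x_i)^2<\alpha$, a contradiction.

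Removing the largest index from each $k$-element set shows that $\sigma_k\le nz_k\sigma_{k-1}$. For the indices just found, (9) therefore yields

$$x_i^\top Z_{i-1}x_i\ge(1+h)^{1-n}\frac{\alpha z_k}{n}\ge(1+h)^{1-n}\frac{\alpha\,\sigma_k}{n^2\sigma_{k-1}} .$$

Apply (11) at $k$ of these indices, using $\sigma_{k+1}(Z_{i-1})\le\sigma_{k+1}$. At the other indices use $Z_i\preceq Z_{i-1}$. Since $\kappa\sum_{j\ge0}(1-\kappa)^j=1$, we obtain

$$\sigma_k(Z_n)\le(1+h)^{-k}\sigma_k+\frac{n^2(1+h)^{n-1}}{\alpha}\,\frac{\sigma_{k+1}\sigma_{k-1}}{\sigma_k}.\tag{12}$$

*3) A potential.* Put $g=C(K+1)\ge1$ and

$$\Phi(Z)=\max_{1\le k\le n}\big(g^{k(k-1)/2}\sigma_k(Z)\big)^{1/k}.$$

Because $\sigma_k\le\sigma_1^k$,

$$\operatorname{tr}Z\le\Phi(Z)\le g^{(n-1)/2}\operatorname{tr}Z.\tag{13}$$

For $0\le k\le n+1$ define

$$\beta_k=\frac{g^{k(k-1)/2}\sigma_k(Z)}{\Phi(Z)^k}\le1,\qquad \beta_k'=\frac{g^{k(k-1)/2}\sigma_k(Z_n)}{\Phi(Z)^k}\le\beta_k .$$

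In these variables (12) reads

$$\beta_k'\le(1+h)^{-k}\beta_k+\frac{n^2(1+h)^{n-1}}{\alpha g}\,\frac{\beta_{k+1}\beta_{k-1}}{\beta_k}.$$

If $k=n$ or $\beta_k\le(1+h)^{-k}$, then $\beta'_k\le(1+h)^{-k}$. In the remaining case $k\le n-1$ and $1/\beta_k<(1+h)^k$, so

$$\beta_k'\le(1+h)^{-k}\Big(1+\frac{n^2(1+h)^{n-1+2k}}{\alpha g}\Big)\le(1+h)^{-k}\Big(1+\frac Cg\Big).$$

Taking $k$th roots gives

$$\Phi(Z_n)\le\frac{1+1/(K+1)}{1+h}\,\Phi(Z).$$

Apply this to each of the $K$ frames. The claim follows from (13) and $(1+1/(K+1))^K<3$. □

**Theorem 6 (Exact convergence).** *Run (4)–(6) on the data (1) with $\varepsilon_0=0$ and any $h>0$, $\theta(0)$ and $P(0)\succ0$. For every $\alpha\in(0,1]$ and every $t$, with $K=K(0,t)$ and $N=N(0,t)$,*

$$\|\theta(t)-\theta^o\|^2\le\psi(K)\,(1+h)^{N-K}\operatorname{tr}Z(0).\tag{14}$$

*In particular, $\theta(t)\to\theta^o$ whenever $K\to\infty$ and $\limsup N/K<1$ for some $\alpha$.*

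**PROOF.** Select $K$ successive frames in $(0,t]$, and let $H$ be as in Lemma 5. By Lemma 4 and (9),

- $Z(k)\preceq(1+h)Z(k-1)$ at error times;
- $Z(k)=G_{x(k)}(Z(k-1))$ at times in the selected frames;
- $Z(k)\preceq Z(k-1)$ at all other times.

The maps $G_x$ are monotone and homogeneous, so $Z(t)\preceq(1+h)^NH(Z(0))$. Taking traces and applying Lemma 5 proves (14). □

We now allow the parameter to move. Replace (1) by

$$y(t)=x(t)^\top\theta^o(t)+f(t),\qquad\|\theta^o(t)-\theta^o(t-1)\|\le\eta,\tag{15}$$

and set $\tilde\theta(t)=\theta(t)-\theta^o(t)$. This includes dense noise: adding a term $d(t)$ with $|d(t)|\le\eta/2$ to the normalized model (1) is the case $\theta^o(t)=\theta^o+d(t)x(t)$.

**Theorem 7 (Dense noise and drift).** *Suppose that, for some $\alpha\in(0,1]$, $\nu>0$ and $N_0\ge0$,*

$$K(s,t)-N(s,t)\ge\nu(t-s)-N_0\qquad\text{for all }0\le s<t.\tag{16}$$

*Run (4)–(6) on (15) with $\varepsilon_0>0$ and $P(0)\succeq\varepsilon_0I$. Assume that $\delta=\eta/\sqrt{\varepsilon_0}$ satisfies $(1+\delta)^4<(1+h)^\nu$. Then there are constants $L$ and $c_*$, depending only on $n,h,\alpha,\nu,N_0,\delta$, such that*

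$$\|\theta(t)-\theta^o(t)\|\le c_*\Big(2^{-t/L}\sqrt{\operatorname{tr}Z(0)}+\sqrt{\varepsilon_0}\Big)\qquad\text{for all }t.\tag{17}$$

*Thus, for a fixed admissible $\delta>0$, the choice $\varepsilon_0=(\eta/\delta)^2$ gives a limiting error of at most $c_*\eta/\delta$.*

**PROOF.** Put $r(t)=\sqrt{\operatorname{tr}Z(t)}$. By (6), $P(t)\succeq\varepsilon_0I$ for all $t$.

*1) One time step.* We split the step into three operations.

First, replace $\theta^o(t-1)$ by $\theta^o(t)$. This changes $\sqrt{S(v,c)}$ by at most $\delta|c|$, and $\sqrt S\ge|c|$ both before and after the change. So $S$ changes by a factor between $(1+\delta)^{-2}$ and $(1+\delta)^2$. By (8), the new $Z$ is at most $(1+\delta)^4$ times the old one.

Second, process the sample without the floor. Lemma 4 applies with $\vartheta=\theta^o(t)$.

Third, add $\varepsilon_0I$ to $P$. The scalar factor in (7) decreases, to the value $U=1+\tilde\theta(t)^\top P(t)^{-1}\tilde\theta(t)$. Hence $Z$ increases by at most $\zeta(t)I$, where $\zeta(t)=\varepsilon_0U$. Moreover,

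$$\varepsilon_0U\le\varepsilon_0+\|\tilde\theta(t)\|^2\le r(t)^2/U,$$

so $\zeta(t)\le\sqrt{\varepsilon_0}\,r(t)$.

Together these operations give

$$Z(t)\preceq a_tH_t(Z(t-1))+\zeta(t)I.\tag{18}$$

At error times, $a_t=(1+\delta)^4(1+h)$ and $H_t$ is the identity. At clean times, $a_t=(1+\delta)^4$ and $H_t$ may be taken to be either $G_{x(t)}$ or the identity.

Let $\Gamma=(1+\delta)^2\sqrt{1+h}$. Taking traces in (18) gives $r(t)^2\le\Gamma^2r(t-1)^2+n\sqrt{\varepsilon_0}\,r(t)$. Hence $r(t)\le\Gamma r(t-1)+n\sqrt{\varepsilon_0}$, and for any integer $L\ge1$,

$$r(s+j)\le\Gamma^L\big(r(s)+nL\sqrt{\varepsilon_0}\big),\qquad0\le j\le L.\tag{19}$$

*2) One block.* Let $\rho=(1+\delta)^4(1+h)^{-\nu}<1$. Since $\psi$ grows polynomially, we can fix $L$ with $\psi(L)(1+h)^{N_0}\rho^L\le1/4$.

In $(s,s+L]$, select $K(s,s+L)$ successive frames. Take $H_t=G_{x(t)}$ on these frames and the identity elsewhere. Define

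$$\hat H_j=H_{s+j}\circ\dots\circ H_{s+1},\qquad A_j=\prod_{i=1}^ja_{s+i},\qquad m_j=(1+h)^L\sum_{i=1}^j\zeta(s+i).$$

By (9) and monotonicity, $\hat H_j(Y+M)\succeq\hat H_j(Y)+(1+h)^{-L}M$ for $Y\succ0$, $M\succeq0$ and $j\le L$. Since $A_j\ge1$, induction on $j$ in (18) gives

$$Z(s+j)\preceq A_j\hat H_j\big(Z(s)+m_{j-1}I\big)+\zeta(s+j)I\preceq A_j\hat H_j\big(Z(s)+m_jI\big).$$

Lemma 5, (16) and the choice of $L$ now imply

$$r(s+L)^2\le\tfrac14\big(r(s)^2+nm_L\big).$$

Put $B=nL(1+h)^L\Gamma^L\ge nL$. By (19), $nm_L\le B\sqrt{\varepsilon_0}\,\big(r(s)+B\sqrt{\varepsilon_0}\big)$. Consequently

$$r(s+L)\le\tfrac12\big(r(s)+B\sqrt{\varepsilon_0}\big).$$

Iterating gives $r(jL)\le2^{-j}r(0)+B\sqrt{\varepsilon_0}$. Using (19) between multiples of $L$ proves (17) with $c_*=2B\Gamma^L$. □

**Corollary 8 (Persistence of excitation).** *Let $\{x(t)\}$ be PE with window $T$ and any level $\alpha_1>0$, and put $\alpha=\alpha_1/(nT)$.*

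*(i) In the setting of Theorem 6, $\theta(t)\to\theta^o$ exponentially whenever $\limsup N(0,t)/t<1/(2T)$.*

*(ii) If $\tau_{\min}\ge2T+1$, then (16) holds with $\nu=1/T-2/\tau_{\min}>0$ and $N_0=3$. In the setting of Theorem 6 one then has*

$$\|\theta(t)-\theta^o\|^2\le\psi(t)\,(1+h)^{3-\nu t}\operatorname{tr}Z(0).$$

**PROOF.** Lemma 3 gives $K(s,t)-N(s,t)\ge(t-s)/T-1-2N(s,t)$. Since $\psi(K(0,t))\le\psi(t)$, part (i) follows from (14). For (ii), use also $N(s,t)\le1+(t-s)/\tau_{\min}$. □

**Discussion of the results.** Unlike (2), the hypotheses of Corollary 8 involve only the regressors and the error times. The excitation level $\alpha_1$ affects the prefactor, but neither the admissible dwell time nor the exponential rate. Theorem 6 also permits bursts of errors and arbitrarily long intervals without excitation.

Richer data give better thresholds. If every $n$ consecutive clean times form a frame, then $K=\lfloor(t-N)/n\rfloor$, and Theorem 6 tolerates any asymptotic error density below $1/(n+1)$. This agrees with the known batch threshold for recovering a hyperplane from points in general position [7,15]. Persistence of excitation does not imply general position.

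When $T$ is known and there is no dense noise, a majority vote among least squares fits on disjoint windows also succeeds for $\tau_{\min}\ge2T+1$. Corollary 8 shows that one RLS recursion reaches this threshold with no windows, no rank decisions and no tuning.

## 4 Worst-case study

### 4.1 Optimality of the dwell time

Let $b_1,\dots,b_n$ be the canonical basis of $\mathbb R^n$.

**Proposition 9.** *Let $T\ge n\ge2$ and $M>0$. There are data that are PE with window $T$ and level $1$, and that satisfy (1) with $\tau_{\min}=2T$ for each of two parameters at distance $M$. Hence every estimator has $\limsup\|\theta(t)-\theta^o\|\ge M/2$ for one of these parameters.*

**PROOF.** Let $x(t)$ be $T$-periodic, with $x(t)=b_{\min(t,n)}$ for $1\le t\le T$. Let $y(t)=M$ when $t\equiv1\pmod{2T}$, and $y(t)=0$ otherwise. For $\theta^o=0$, the error times are $t\equiv1\pmod{2T}$. For $\theta^o=Mb_1$, they are $t\equiv T+1\pmod{2T}$. The last claim follows from the triangle inequality. □

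In both cases the error density is $1/(2T)$, and $N(0,t)/K(0,t)\to1$ for $\alpha=1$. So the thresholds in Theorem 6 and Corollary 8 cannot be relaxed, whatever the estimator.

### 4.2 The original weights

The next result shows that Corollary 8 has no analogue for algorithm (3).

**Proposition 10.** *Consider (3) with $n=1$, $x(t)\equiv1$ and any $\lambda\in(0,1)$, $\varepsilon_0>0$ and $P(0)>0$. Let $\tau\ge2$ be an integer. If*

$$\tilde\theta(0)\ge D:=4\sqrt{\varepsilon_0}\sum_{j=1}^{\tau-1}\lambda^{-j},$$

*then there is an error sequence with $\tau_{\min}=\tau$ for which $\tilde\theta(t)\to\infty$.*

**PROOF.** Take $t_i=1+(i-1)\tau$ and $f(t_i)=\tilde\theta(t_i-1)+\sqrt{\varepsilon_0}$, so that $e(t_i)=\sqrt{\varepsilon_0}$. The step at $t_i$ raises $\tilde\theta$ by $2\Delta_i$, where $\Delta_i=P(t_i)/(4\sqrt{\varepsilon_0})$.

For $1\le j<\tau$ we have $P(t_i+j)\le\lambda^{-j}P(t_i)$. As long as $\tilde\theta\ge D$, the clean step at $t_i+j$ therefore lowers $\tilde\theta$ by at most $\lambda^{-j}P(t_i)/D$. These bounds sum to $\Delta_i$. By induction,

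$$\tilde\theta(t)\ge\tilde\theta(t_i-1)+\Delta_i>D\qquad\text{for }t_i\le t<t_{i+1}.$$

Finally, $P(t)^{-1}\le P(0)^{-1}+1/(\varepsilon_0(1-\lambda))$, so the $\Delta_i$ are bounded away from zero. □

For example, with $\lambda=0.99$, $\varepsilon_0=10^{-10}$ and $\tau=30$, an initial error of $1.4\times10^{-3}$ suffices. In general, a guarantee for (3) needs a dwell time of order at least $\log\|\tilde\theta(0)\|$. That order is also sufficient, as the following a priori version of [2, Thm. 6] shows.

**Proposition 11.** *Consider (3) on the data (1), with PE regressors. Put $V(t)=\tilde\theta(t)^\top P(t)^{-1}\tilde\theta(t)$ and*

$$a=\min(1,\alpha_1)\lambda^T,\qquad D_0=\max\{1,\,V(0),\,\|P(0)\|/\varepsilon_0\},\qquad D_1=\frac{3D_0^2}{a\lambda}.$$

*If $\lambda^{\tau_{\min}-T-1}\le a/(2D_1^3)$, then $\|\tilde\theta(t)\|^2\le6\varepsilon_0/(a\lambda)$ for all $t\ge t_2$.*

**PROOF.** Dividing $\tilde\theta$ and $f$ by $\sqrt{\varepsilon_0}$, and $P$ by $\varepsilon_0$, we may assume $\varepsilon_0=1$. We use the inequality [2, Eq. (24)]

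$$V(t)\le\lambda V(t-1)+\frac{f(t)^2}{e(t)^2+1},$$

together with $P(t)\preceq P(t-1)/\lambda$. Since $f(t)=e(t)+x(t)^\top\tilde\theta(t-1)$, the Cauchy–Schwarz inequality gives

$$V(t)\le V(t-1)+1+\|\tilde\theta(t-1)\|^2.\tag{20}$$

If $(s,t]$ is clean, then

$$V(t)\le\lambda^{t-s}V(s),\qquad\|\tilde\theta(t)\|^2\le V(t)\|P(t)\|\le V(s)\|P(s)\|.\tag{21}$$

If $(t-T,t]$ is clean and $\|\tilde\theta(k)\|^2\le M$ for $t-T\le k<t$, then (3) and PE give

$$\|P(t)\|\le(1+M)/a.\tag{22}$$

Suppose now that $V(s)\le D$ and $\|P(s)\|\le D$, with $D\ge1$, and that $(s,t]$ is clean. We bound $P(t)$ by (21) and (22) when $t-s\ge T$, and by $\lambda^{-T}P(s)$ otherwise. This gives

$$\|P(t)\|\le 2D^2/a,\qquad\|\tilde\theta(t)\|^2\le2\lambda^{t-s}D^3/a.\tag{23}$$

With $s=0$ and $D=D_0$, inequalities (20), (21) and (23) show that $V(t_1)$ and $\|P(t_1)\|$ are at most $D_1$.

Assume the same bounds at $t_i$. By (21), (23) and the hypothesis on $\tau_{\min}$, we have $V(k)\le1$ and $\|\tilde\theta(k)\|\le1$ for $t_{i+1}-T-1\le k<t_{i+1}$. Then (20) and (22) yield $V(t_{i+1})\le3$ and $\|P(t_{i+1})\|\le2/(a\lambda)$. Both are at most $D_1$, which closes the induction. The claim follows from (21). □

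### 4.3 Comparison with the batch $\ell_1$ estimator

No dwell time depending only on $T$ suffices for least absolute deviations either. Take $n=2$, $\theta^o=0$, an integer $\tau\ge5$, and an angle $\varphi$ with $0<(\tau-1)\sin\varphi<1$. At multiples of $\tau$, let $x(t)=b_2$ and $y(t)=1$. At other times, let $x(t)=(\cos\varphi,(-1)^t\sin\varphi)^\top$ and $y(t)=0$.

These regressors are PE with $T=2$, so Corollary 8 applies. Yet each block of $\tau$ samples has $\ell_1$ cost $1$ at $\theta^o$, and only $(\tau-1)\sin\varphi$ at $b_2$. The batch $\ell_1$ estimate therefore does not converge to $\theta^o$.

## 5 Conclusion

For normalized regressors that are persistently exciting with window $T$, and without dense noise, the identifier (4)–(6) with $\varepsilon_0=0$ converges globally and exponentially under gross errors spaced $2T+1$ samples apart. For $n\ge2$ this spacing is optimal. The identifier of [2] instead needs a spacing that grows logarithmically with its initial error.

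These are worst-case results. With random regressors and random error times, other methods tolerate higher error rates [8,11]. Our analysis does not explain the success of (3) under dense random errors reported in [2]. Theorem 7 requires a floor matched to the noise bound, and its constant has not been optimized.
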